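\documentclass[10pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Be}{\mathsf{B}}
\newcommand{\st}{\leq_{\mathrm{st}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\spn}{span}

\title[Likelihood ratio tests for latent trees]{Singularity-agnostic likelihood ratio tests for Gaussian latent trees}
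\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Gaussian latent tree model on $p$ observed variables is described by many tetrad constraints together with inequalities. The likelihood ratio tests all of them at once, but its null distribution changes with the position of the true covariance matrix relative to the singularities and the boundary of the model. This has led to tests, such as those based on incomplete U-statistics, that give up power to keep their size.

We find the least favorable limiting null distribution of the likelihood ratio statistic. For every tree, and also when the tree is unknown, it is chi-square with $\binom{p-1}{2}$ degrees of freedom, which adds one degree of freedom per hidden vertex to the classical count. Uniformly in the critical value, the worst-case rejection probability differs from this chi-square tail by at most an absolute constant times $pn^{-1/2}\log^{3/2}(en/p^2)$, and the difference vanishes if and only if $p^2/n\to0$. If only the tetrads of a binary tree are tested, or more generally any tree-structured system of rank constraints, then the classical degrees of freedom are valid with no error at all, at every null point and for every $n>p$, once the multiplier $n$ in the statistic is replaced by $n-p$.
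\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

Let $\bX\sim\cN_p(0,\Theta)$ have a positive definite covariance matrix $\Theta=(\theta_{ij})$, with $p\geq4$. Let $T$ be a tree whose leaves are $1,\dots,p$ and whose $h$ inner, or hidden, vertices have degree at least three. The \emph{Gaussian latent tree model} $\cM_T$ consists of the positive definite matrices for which
\begin{equation}\label{model}
\theta_{ij}=\sqrt{\theta_{ii}\theta_{jj}}\prod_{e\in\mathrm{path}(i,j)}\rho_e\quad\text{for all }i\neq j,
\end{equation}
with edge correlations $\rho_e\in[-1,1]$. The hypothesis studied in this paper is
\[
H:\ \Theta\in\cM_T.
\]
A star gives Spearman's one-factor model, and binary trees, in which every hidden vertex has degree three, are used in phylogenetics. Under $H$ the tetrad $\theta_{ik}\theta_{jl}-\theta_{il}\theta_{jk}$ vanishes whenever an edge separates $\{i,j\}$ from $\{k,l\}$. A full description of $\cM_T$ by polynomial equations and inequalities is given by \citet{shiers}; see also \citet{leungdrton}.

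Let $S_n=n^{-1}\sum_{i=1}^n\bX_i\bX_i^T$ be computed from $n\geq p$ independent copies of $\bX$. For a set $\cM$ of positive definite matrices, write
\[
D(S,\Theta)=\tr(\Theta^{-1}S)-\log\det(\Theta^{-1}S)-p,\qquad
\ell_\cM(S)=\inf_{\Theta\in\cM}D(S,\Theta).
\]
The likelihood ratio statistic for the fit of $\cM$ is $\Lambda_n(\cM)=n\,\ell_\cM(S_n)$. Since $\cM_T$ has dimension $2p+h-1$, the classical test refers $\Lambda_n(\cM_T)$ to a chi-square distribution with $\binom{p-1}{2}-h$ degrees of freedom. This is justified at a fixed point with $0<|\rho_e|<1$ for all $e$. Vanishing edge correlations can produce singularities, however, and edge correlations $\pm1$ produce boundary points. \citet{drton} showed that the limit law at such points is governed by the tangent cone, and that it may be stochastically larger or smaller than the classical one; \citet{cmz} give further examples with latent variables. Pointwise limits do not determine the size of a test, because they are not uniform near these points \citep{mitchell}.

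Several remedies exist. \citet{mitchell} derive parameter-dependent approximations for two trinomial models, and \citet{concordet} studies limit laws and conservative calibrations under semidefinite rank constraints. \citet{am} bound minimum distance statistics through the maximal curvature of the model, which is not finite here. Universal inference \citep{wrb} is valid for any model, at the cost of splitting the sample and using Markov's inequality. The Wald statistic for several polynomial constraints can even diverge under the null \citep{dufour}.

Our starting point is the work of \citet{ls}. Building on \citet{sdl}, they test a polynomial constraint with an incomplete U-statistic, and give a Berry--Esseen bound whose constant does not depend on how close $\Theta$ is to a singularity; they call such a bound \emph{singularity-agnostic}. Bounds for deterministic designs were later obtained by \citet{ma}. The bound of \citet{ls} concerns one constraint and a statistic normalized by its true variance, and they name the treatment of the many constraints that define a whole model as an open challenge. Their test also loses power near singularities. At $\Theta=I+\delta F$ a tetrad is $O(\delta^2)$, while an incomplete U-statistic with a budget proportional to $n$ fluctuates on the scale $n^{-1/2}$. It therefore responds only to $\delta$ of order $n^{-1/4}$, whereas the likelihood ratio responds to $\delta$ of order $n^{-1/2}$. This makes it natural to ask for a singularity-agnostic calibration of the likelihood ratio itself.

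\subsection{New contributions}

We give such a calibration for the equality constraints and for the full model.
\begin{enumerate}
\item For the tetrads of a binary tree, and for every tree-structured system of rank constraints, $(n-p)\ell_\cM(S_n)$ is stochastically smaller than the chi-square variable with the \emph{classical} degrees of freedom. This holds at every null point and for every $n>p$ (Theorem~\ref{thm:exact}).
\item For the model $\cM_T$, with any tree $T$, the least favorable limit law is $\chi^2_\nu$ with $\nu=\binom{p-1}{2}$. We prove a Berry--Esseen-type bound for the worst-case rejection probability, with an absolute constant, and show that it tends to zero in the largest possible range of dimensions (Theorem~\ref{thm:main}).
\end{enumerate}

For a single rank constraint, finite-sample stochastic bounds are known; see \citet{schott} and, for instrumental variables, \citet{gkmc}. Our proof of the first result removes variables in the manner of the independent contrasts of \citet{felsenstein} and the ULV factorization of \citet{cgp}. The additional observation is that each removed variable may be regressed on directions \emph{estimated} from the remaining ones.

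The second result rests on a geometric fact: the maximum likelihood fit of a latent tree always uses at least $2p-1$ degrees of freedom, where these are measured by a divergence as in \citet{stein} and \citet{mw}. We turn this into a distributional bound by revealing the data along a Brownian path and comparing with a Bessel process, in the manner of \citet{iw}. The idea of bounding a Gaussian distance to a curved set along such a path comes from \citet{klartag}, who treats complex-analytic sets.

\subsection{Outline and notation}

Section~\ref{sec:why} treats the equality constraints and then shows how the inequalities defeat the classical calibration. Section~\ref{sec:main} states the main result and reduces it to a geometric lemma, which is proved in Section~\ref{sec:dim}. Section~\ref{sec:disc} discusses open issues.

We write $[p]=\{1,\dots,p\}$. The space $\bS$ of symmetric $p\times p$ matrices carries the trace inner product $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|$ and Laplacian $\Delta$, and $\bS_+$ is the open cone of positive definite matrices. The operator norm is $\|\cdot\|_\op$, the Euclidean norm of a vector is $|\cdot|$, and $P_U$ is the orthogonal projection onto $U$. A \emph{model} is a nonempty relatively closed subset of $\bS_+$; the sets $\cM_T$ are models. Sublevel sets of $D(S,\cdot)$ are compact, so for a model the infimum in $\ell_\cM(S)$ is attained. We often use the invariance $D(GSG^T,G\Theta G^T)=D(S,\Theta)$ for invertible $G$.

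The symbol $\st$ denotes stochastic order. We write $\Be(a,b)$ for a beta variable, with $\Be(a,0)=1$. Beta or chi-square variables that appear in one sum are independent. Constants $C,C_0,C_1,\dots$, and those implied by $O(\cdot)$, are absolute, and $C$ may change from line to line.

\section{Why likelihood ratios for $H$?}\label{sec:why}

\subsection{The equality constraints cost no degrees of freedom}

Give each edge $e$ of $T$ a positive integer $r_e$, with $r_e=1$ on the leaf edges. If deleting $e$ splits the leaves into $A_e$ and $A_e^c$, define
\[
\cV=\{\Theta\in\bS_+:\ \rank\Theta_{A_e,A_e^c}\leq r_e\text{ for every edge }e\}.
\]
For a binary tree with all $r_e=1$, this is the set on which the tetrads listed after \eqref{model} vanish. Larger ranks give the minors implied by trees with vector-valued hidden variables, such as time-varying state space models.

For an inner vertex $u$, put $R_u=\sum_{e\ni u}r_e$. We assume that
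\begin{equation}\label{admissible}
2r_e\leq R_u\quad\text{for every inner vertex $u$ and every edge }e\ni u.
\end{equation}
This is no restriction. The rank at $e$ never exceeds the sum of the ranks at the other edges of $u$, so an $r_e$ that violates \eqref{admissible} can be lowered without changing $\cV$. Define
\[
d_0=\sum_{u\text{ inner}}\binom{R_u+1}{2}-\sum_{e\text{ inner}}\binom{2r_e+1}{2},
\qquad \nu_0=\binom{p+1}{2}-d_0.
\]

\begin{theorem}[Finite-sample validity for tree-structured rank constraints]\label{thm:exact}
There are integers $k_1,\dots,k_p\geq0$, depending only on $T$ and $(r_e)$ and summing to $\nu_0$, such that for every $n>p$ and every $\Theta\in\cV$,
\begin{equation}\label{exact}
\ell_\cV(S_n)\ \st\ \sum_{j=1}^p-\log\Be\Big(\frac{n-j+1}{2},\frac{k_j}{2}\Big)\ \st\ \frac{\chi^2_{\nu_0}}{n-p}.
\end{equation}
The number $\nu_0$ is the codimension of $\cV$. For the tetrads of a binary tree, $k_j=\max(j-3,0)$ and $\nu_0=\binom{p-2}{2}$.
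\end{theorem}

Thus rejecting when $(n-p)\ell_\cV(S_n)$ exceeds the upper $\alpha$-quantile of $\chi^2_{\nu_0}$ gives a test of level $\alpha$ in finite samples. For fixed $p$ it is asymptotically the classical test.

\begin{proof}
The second inequality in \eqref{exact} follows from Lemma~\ref{lem:beta}. We prove the first by induction on the number of inner edges. If there are none, then $\cV=\bS_+$ and $\nu_0=0$.

Otherwise choose an inner vertex $u$ with exactly one inner edge $e$. Let $A$ be the set of leaves adjacent to $u$, and put $m=|A|$ and $r=r_e$. By \eqref{admissible}, $r\leq m$. Since $\rank\Theta_{A,A^c}\leq r$, an invertible linear map takes $\bX_A$ to a pair $(\bY,\bQ)$ in which $\bY$ has $r$ coordinates and $\bQ\sim\cN_{m-r}(0,I)$ is independent of $(\bY,\bX_{A^c})$. Every inner edge has all of $A$ on one side, so this map changes neither $\cV$ nor the statistic. We use the new coordinates from now on.

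Form $T'$ by deleting $u$ and its leaves, and attaching $r$ leaves, one for each coordinate of $\bY$, to the other endpoint of $e$. This tree has $p'=p-m+r$ leaves and satisfies \eqref{admissible}. Its model $\cV'$ contains the covariance matrix of $(\bY,\bX_{A^c})$. Condition on the $n$ observations of $(\bY,\bX_{A^c})$, let $S_n'$ be their sample covariance matrix, and let $\Theta'$ minimize $D(S_n',\cdot)$ over $\cV'$.

We first determine ways of extending $\Theta'$ to a member of $\cV$. For each edge $f$ of $T$ other than the leaf edges at $u$, let $C_f\subset A^c$ be the side of $f$ that does not contain $A$. Working from the leaves towards $u$, we choose a subspace $\cR_f\subset\bR^{C_f}$ of dimension exactly $r_f$ that contains the rows $\Theta'_{i,C_f}$, $i\notin C_f$. For a leaf edge take $\cR_f=\bR$. For an inner edge $f$, these rows span a space of dimension at most $r_f$: there are only $r$ of them if $f=e$, and otherwise we use $\Theta'\in\cV'$. They lie in $\bigoplus_{f'}\cR_{f'}$, where $f'$ ranges over the edges that continue $f$ away from $u$. This sum has dimension at least $r_f$ by \eqref{admissible}, so we can choose $\cR_f$ inside it.

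By construction, the restriction to $C_f$ of any vector in $\cR_e$ lies in $\cR_f$. Consequently, a positive definite extension of $\Theta'$ belongs to $\cV$ whenever the covariance vector of each coordinate of $\bQ$ with $(\bY,\bX_{A^c})$ lies in $\bR^r\oplus\cR_e$. Equivalently, the regression coefficients of each coordinate of $\bQ$ on $(\bY,\bX_{A^c})$ must lie in
\[
(\Theta')^{-1}(\bR^r\oplus\cR_e),
\]
a subspace of $\bR^{p'}$ of dimension $2r$. The residual covariance matrix is unrestricted.

Extend $\Theta'$ by the least squares regression with coefficients in this subspace, together with its sample residual covariance matrix $\Omega_0$. Let $\Omega_1$ be the sample residual covariance matrix of the regression on all $p'$ variables. Factorizing the likelihood gives
\[
\ell_\cV(S_n)\leq\ell_{\cV'}(S_n')-\log\frac{\det\Omega_1}{\det\Omega_0}.
\]
Under our conditioning the two design matrices are fixed and of full rank, and the observations of $\bQ$ are independent standard normal vectors. Hence the determinant ratio has Wilks' distribution \citep[Theorem 8.4.1]{anderson}, the law of
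\[
\prod_{j=p'+1}^{p}\Be\Big(\frac{n-j+1}{2},\frac{p'-2r}{2}\Big).
\]
This law does not depend on the conditioning. The induction hypothesis therefore gives \eqref{exact}, with $k_j=p'-2r$ for $p'<j\leq p$. The sum of the $k_j$ is correct because passing from $T'$ to $T$ increases $\nu_0$ by
\[
\sum_{i=1}^{m-r}(p'+i)-\sum_{i=1}^{m-r}(2r+i)=(m-r)(p'-2r).
\]
For a binary tree with unit ranks, $m=2$ and $r=1$, so $k_p=p-3$.

Finally, a member of $\cV$ is determined by the two subspaces of $\bR^m$ that define $\bY$ and $\bQ$, a covariance form on the second, and a member of $\cV'$. Thus $\dim\cV\leq\dim\cV'+2r(m-r)+\binom{m-r+1}{2}$, and $\dim\cV\leq d_0$ by induction. At a smooth point of maximal dimension, $\Lambda_n(\cV)$ converges to a chi-square law whose degrees of freedom equal the codimension. By \eqref{exact} the codimension is at most $\nu_0$, so it equals $\nu_0$.
\end{proof}

\subsection{The predicament of the classical calibration}

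For a binary tree, $\cM_T$ has the same dimension as its tetrad variety $\cV$. The inequalities that define $\cM_T$ can nevertheless make it very thin in $h$ directions, and the likelihood ratio then behaves as if these directions were absent. Put
\[
\Lambda_n^*=\sum_{j=3}^p-n\log\Be\Big(\frac{n-j+1}{2},\frac{j-2}{2}\Big).
\]

\begin{lemma}[Lower bound for the size]\label{lem:lower}
Let $\cM$ be the union of any nonempty collection of models $\cM_T$ with leaves $[p]$. For all $n\geq p$ and $z\geq0$,
\[
\sup_{\Theta\in\cM}P_\Theta(\Lambda_n(\cM)>z)\geq P(\Lambda_n^*>z)\geq P\Big(\sum_{j=3}^p\Big(1+\frac{j}{2n}\Big)\chi^2_{j-2}>z\Big).
\]
\end{lemma}

\begin{proof}
Let $\bZ\sim\cN_p(0,I)$ and define $\bX=G_\delta\bZ$ by $X_1=Z_1$ and $X_j=Z_1+\delta^jZ_j$ for $j\geq2$. The matrix $G_\delta G_\delta^T$ belongs to every $\cM_T$, as one sees by setting all hidden variables equal to $Z_1$. If $W$ is the sample covariance matrix of $n$ copies of $\bZ$, then
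\[
\ell_\cM(S_n)=\min\{D(W,\Sigma):\ G_\delta\Sigma G_\delta^T\in\cM\}.
\]
Fix $W$ and let $\Sigma_\delta$ be a minimizer. Since $\Sigma=I$ is feasible, $\Sigma_\delta$ stays in a compact subset of $\bS_+$ as $\delta\downarrow0$. The correlations $\varrho_{ij}$ of $G_\delta\Sigma_\delta G_\delta^T$ therefore satisfy $1-\varrho_{1j}^2\asymp\delta^{2j}$.

Let $1<j<l$. In any tree, the paths between the leaves $1,j,l$ meet at one vertex. By \eqref{model}, their three correlations are thus $a_1a_j$, $a_1a_l$ and $a_ja_l$ for some $a_1,a_j,a_l\in[-1,1]$. Since $1-a_1^2\leq1-\varrho_{1l}^2$, the partial correlation of $X_j$ and $X_l$ given $X_1$ has absolute value
\[
\frac{|a_ja_l|(1-a_1^2)}{\sqrt{(1-\varrho_{1j}^2)(1-\varrho_{1l}^2)}}\leq\sqrt{\frac{1-\varrho_{1l}^2}{1-\varrho_{1j}^2}}\longrightarrow0.
\]
This is also the partial correlation of $Z_j$ and $Z_l$ given $Z_1$ under $\Sigma_\delta$. Every limit point of $\Sigma_\delta$ therefore lies in the model $\cM_0$ in which $Z_2,\dots,Z_p$ are conditionally independent given $Z_1$. It follows that $\liminf_{\delta\downarrow0}\ell_\cM(S_n)\geq\ell_{\cM_0}(W)$.

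Now $\ell_{\cM_0}(W)$ is the sum over $j\geq3$ of the logarithm of the ratio of two residual sums of squares for $Z_j$, one from the regression on $Z_1$ and one from the regression on $Z_1,\dots,Z_{j-1}$. Conditioning successively shows that $n\ell_{\cM_0}(W)$ has the law of $\Lambda_n^*$. Fatou's lemma gives the first inequality. The second follows from Lemma~\ref{lem:beta}, because $n/(n-j/2)\geq1+j/(2n)$.
\end{proof}

The degrees of freedom in Lemma~\ref{lem:lower} add up to $\binom{p-1}{2}$, the codimension of a tree model with \emph{no} hidden vertices. It remains to show that no combination of singularities, curvature and boundaries is worse.

\section{A singularity-agnostic Berry--Esseen-type bound for $\Lambda_n$}\label{sec:main}

\begin{theorem}[Least favorable law for latent trees]\label{thm:main}
Let $p\geq4$ and $\nu=\binom{p-1}{2}$. Let $\cM$ be a model $\cM_T$, or the union of any nonempty collection of such models with leaves $[p]$. Then, for all $n\geq p^2$ and $z\geq0$,
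\begin{equation}\label{main}
0\ \leq\ \sup_{\Theta\in\cM}P_\Theta\big(\Lambda_n(\cM)>z\big)-P(\chi_\nu^2>z)\ \leq\ \frac{Cp}{\sqrt n}\Big(\log\frac{en}{p^2}\Big)^{3/2}.
\end{equation}
If $n\to\infty$, with $p\leq n$ and $\cM$ allowed to depend on $n$, then the supremum over $z$ of the difference in \eqref{main} tends to zero if and only if $p^2/n\to0$.
\end{theorem}

The theorem puts no condition on the edge correlations or on the eigenvalues of $\Theta$. We record three consequences.

\begin{enumerate}
\item[(a)] For fixed $p$, the classical test of nominal level $\alpha$ has limiting size exactly $P(\chi^2_\nu>\chi^2_{\nu-h,1-\alpha})$, where $\chi^2_{k,1-\alpha}$ denotes a quantile. For binary trees and $\alpha=0.05$ this is about $0.28$ when $p=4$ and $0.25$ when $p=5$, and it tends to about $0.26$ as $p\to\infty$. Rejection probabilities are continuous in $\Theta$, so the size is the same if the null is restricted to $0<|\rho_e|<1$.

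\item[(b)] The quantile $\chi^2_{\nu,1-\alpha}$ is the smallest constant critical value with limiting size at most $\alpha$. It is the same for every tree and for the hypothesis that \emph{some} tree fits. The trees that are not rejected form a confidence set for the topology, with uniform asymptotic coverage and no assumption that the edges are well resolved.

\item[(c)] For fixed $p$ the test has power tending to one along any sequence with $n\ell_\cM(\Theta_n)\to\infty$. Indeed, in coordinates in which $\Theta_n=I$, the matrix $S_n$ is within $O_P(n^{-1/2})$ of $I$, and a bounded value of $\Lambda_n$ would put a point of the model at the same order of distance. No test of level $\alpha$ can have power tending to one when $n\ell_\cM(\Theta_n)$ stays bounded, since the Kullback--Leibler divergence from the null is then bounded. The same remarks apply to Theorem~\ref{thm:exact}.
\end{enumerate}

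The upper bound uses a notion of dimension that makes sense at singular and boundary points. Call a finite family $(E_j)$ in $\bS$ a \emph{Bessel family} if $\sum_j\langle E_j,F\rangle^2\leq\|F\|^2$ for all $F\in\bS$.

\begin{definition}\label{def:dim}
Let $\cM$ be a model, let $\Theta=GG^T\in\cM$, and put $\cM_G=G^{-1}\cM G^{-T}$. By a \emph{curve} we mean a $C^2$ map $\gamma$ from an open interval around $0$ into $\cM_G$ with $\gamma(0)=I$. Let $\cT$ be the linear span of the velocities $\gamma'(0)$ of all curves. We say that $\cM$ has \emph{effective dimension at least $d$ at $\Theta$} if there are a Bessel family $(E_j)$ and curves $\gamma_j$, with velocities $B_j=\gamma_j'(0)$, such that
\begin{equation}\label{effdim}
\sum_j\big(2\langle E_j,B_j\rangle-\|B_j\|^2\big)\geq d
\qquad\text{and}\qquad
\sum_j\big(2B_j^2-\gamma_j''(0)\big)\in\cT.
\end{equation}
\end{definition}

Here $E_j$ is a perturbation of the data and $\gamma_j$ is a response of the fit. The first condition measures how much of the perturbations the responses absorb. The second allows each curve to bend arbitrarily strongly, as long as the normal components cancel in the sum. The definition does not depend on the choice of $G$, and it is invariant under $\cM\mapsto F\cM F^T$ for invertible $F$.

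\begin{lemma}[Effective dimension of a latent tree]\label{lem:tree}
The model $\cM_T$ has effective dimension at least $2p-1$ at each of its points.
\end{lemma}

\begin{theorem}[Comparison with a chi-square law]\label{thm:comp}
Let $\cM$ be a model with effective dimension at least $d$ at each of its points, where $d\geq0$ is an integer and $\nu=\binom{p+1}{2}-d\geq2$. Suppose that
\[
\varepsilon:=\Big(1+\frac{p+d}{\sqrt\nu}\Big)\frac{p}{\sqrt n}\leq1.
\]
Then, for all $\Theta\in\cM$ and $z\geq0$,
\[
P_\Theta(\Lambda_n(\cM)>z)\leq P(\chi^2_\nu>z)+C\varepsilon\log^{3/2}(e/\varepsilon).
\]
\end{theorem}

Lemma~\ref{lem:tree} is proved in Section~\ref{sec:dim}. We first deduce the main result and then prove Theorem~\ref{thm:comp}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound in \eqref{main} follows from Lemma~\ref{lem:lower}. If $\Theta\in\cM_T\subset\cM$, then $\Lambda_n(\cM)\leq\Lambda_n(\cM_T)$, so it suffices to prove the upper bound for one tree. With $d=2p-1$ we have $\binom{p+1}{2}-d=\binom{p-1}{2}$ and $p/\sqrt n\leq\varepsilon\leq8p/\sqrt n$. The upper bound follows from Lemma~\ref{lem:tree} and Theorem~\ref{thm:comp} if $\varepsilon\leq1$, and it is trivial otherwise.

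The right side of \eqref{main} tends to zero if $p^2/n\to0$. Suppose instead that $p^2/n\geq c>0$ along a subsequence, so that $p\to\infty$. The last sum in Lemma~\ref{lem:lower} is a $\chi^2_\nu$ variable plus
\[
\sum_{j=3}^p\frac{j}{2n}\chi^2_{j-2}=(1+o_P(1))\frac{p^3}{6n}.
\]
Since $(\chi^2_\nu-\nu)/p$ is asymptotically standard normal, the lower limit of the difference in \eqref{main} at $z=\nu$ is at least $\Phi(c/6)-1/2>0$, where $\Phi$ is the standard normal distribution function.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comp}}

By invariance we may assume that $\Theta=I\in\cM$. We may also assume that $\varepsilon$ is below a small absolute constant. Put
\[
x=\log(e/\varepsilon),\qquad \eta=C_0\,p\sqrt{x/n},
\]
where $C_0$ is fixed below. Then $2\leq x\leq n$, and $\eta\leq C_0\varepsilon\sqrt x$ is small. Write $\ell=\ell_\cM$ and
\[
\psi(S)=\min_{\Sigma\in\cM}\{\tr(\Sigma^{-1}S)+\log\det\Sigma\},
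\qquad\text{so that}\qquad
\ell(S)=\psi(S)-\log\det S-p.
\]
Let $\hat\Theta=\hat\Theta(S)$ denote a minimizer. As a minimum of affine functions, $\psi$ is concave on $\bS_+$. By Alexandrov's theorem it has a second-order Taylor expansion at almost every $S$ \citep[Section 6.4]{eg}, and at such points $\nabla\psi(S)=\hat\Theta^{-1}$.

\subsubsection{A bound on the Laplacian}

We claim that at each such $S$,
\begin{equation}\label{lap}
\Delta\psi(S)\leq-d/\|\hat\Theta\|_\op^2.
\end{equation}
Apply Definition~\ref{def:dim} at $\hat\Theta=GG^T$, and put $\tilde S=G^{-1}SG^{-T}$. For every curve $\gamma$, the function $\tr(\gamma(s)^{-1}\tilde S)+\log\det\gamma(s)$ is minimal at $s=0$. Differentiating shows that $\tilde S-I$ is orthogonal to $\cT$. Moreover,
\[
\psi(S+sGE_jG^T)\leq\tr\big(\gamma_j(s)^{-1}(\tilde S+sE_j)\big)+\log\det\gamma_j(s)+\log\det\hat\Theta,
\]
with equality at $s=0$. The first two derivatives of $\gamma_j(s)^{-1}$ at $0$ are $-B_j$ and $2B_j^2-\gamma_j''(0)$. Comparing second derivatives gives
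\[
\nabla^2\psi(S)[GE_jG^T,GE_jG^T]\leq\|B_j\|^2-2\langle E_j,B_j\rangle+\langle2B_j^2-\gamma_j''(0),\tilde S-I\rangle.
\]
By \eqref{effdim}, the sum of the right sides over $j$ is at most $-d$. On the other hand, $\sum_j\langle GE_jG^T,F\rangle^2\leq\|\hat\Theta\|_\op^2\|F\|^2$ for all $F\in\bS$. As $\nabla^2\psi(S)$ is negative semidefinite, the sum of the left sides is at least $\|\hat\Theta\|_\op^2\Delta\psi(S)$. This proves \eqref{lap}.

Suppose now that $\|S-I\|\leq2\eta$, and let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $S^{1/2}\hat\Theta^{-1}S^{1/2}$. Then
\[
\sum_i(\lambda_i-1-\log\lambda_i)=\ell(S)\leq D(S,I)\leq C\eta^2.
\]
Hence $|\lambda_i-1|\leq C\eta$ for all $i$. It follows that $\|\hat\Theta\|_\op\leq1+C\eta$ and $\sum_i(\lambda_i-1)^2=(2+O(\eta))\ell(S)$. Since $\nabla\ell(S)=\hat\Theta^{-1}-S^{-1}$, we obtain, for almost every $S$ with $\|S-I\|\leq2\eta$,
\begin{equation}\label{local}
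\Delta\psi(S)\leq-d(1-C\eta),\qquad \|\nabla\ell(S)\|^2=(2+O(\eta))\,\ell(S).
\end{equation}

\subsubsection{A martingale that ends at $S_n$}

Let $(\mathbb X_t)_{0\leq t\leq1}$ be an $n\times p$ matrix of independent standard Brownian motions, and put
\[
V_t=n^{-1}\mathbb X_t^T\mathbb X_t,\qquad M_t=V_t+(1-t)I.
\]
Then $M_0=I$, the matrix $M_1$ has the law of $S_n$, and $M$ is a martingale with $dM=n^{-1}(\mathbb X^Td\mathbb X+d\mathbb X^T\,\mathbb X)$. For $F\in\bS$, the quadratic variation of $\langle F,M\rangle$ grows at the rate
\begin{equation}\label{qv}
4n^{-1}\tr(FV_tF).
\end{equation}

Let $\tau$ be the first time at which $\|M_t-I\|$ or $|\tr(M_t-I)|$ reaches $\eta$, with $\tau=1$ if this does not happen. Each entry of $M_1-I$ is an average of $n$ independent centered sub-exponential variables. As $2\leq x\leq n$, its $L^x$ norm is at most $C\sqrt{x/n}$ by Bernstein's inequality. By Minkowski's inequality, $\|M_1-I\|$ and $\tr(M_1-I)$ have $L^x$ norms at most $Cp\sqrt{x/n}$. For a large enough $C_0$, Doob's inequality thus gives
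\begin{equation}\label{stop}
P(\tau<1)\leq2e^{-x}.
\end{equation}

Let $t\leq\tau$. Then $\|V_t-tI\|_\op\leq\eta$, and both $\tr M_t^{-1}$ and $\tr M_t^{-2}$ equal $p+O(\eta)$. By It\^o's formula and $V_t=M_t-(1-t)I$, the drift of $-n\log\det M_t$ is
\begin{equation}\label{logdet}
\tr(M_t^{-1}V_t)\tr(M_t^{-1})+\tr(M_t^{-2}V_t)=tp(p+1)+O(p\eta).
\end{equation}
For the concave function $\psi$, we show in Appendix~\ref{app:ito} that \eqref{local} and \eqref{qv} imply that
\begin{equation}\label{ito}
n\psi(M_t)-n\int_0^t\langle\nabla\psi(M_s),dM_s\rangle+2d\int_0^t(s-C\eta)\,ds
\end{equation}
is nonincreasing on $[0,\tau]$.

Put $L_t=n\ell(M_t)$. By \eqref{logdet} and \eqref{ito}, on $[0,\tau]$ we have $L=N+K$, where $N_t=n\int_0^t\langle\nabla\ell(M_s),dM_s\rangle$ and $K$ is a continuous process of finite variation with
\begin{equation}\label{drift}
dK_t\leq\big(2t\nu+C(p+d)\eta\big)\,dt.
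\end{equation}
By \eqref{local} and \eqref{qv}, the quadratic variation of $N$ grows at the rate $4L_t\sigma_t^2$ for a process $\sigma_t\geq0$ with
\begin{equation}\label{vol}
|\sigma_t^2-2t|\leq C\eta.
\end{equation}
After enlarging the probability space, we can write $dN_t=2\sqrt{L_t}\,\sigma_t\,dw_t$ on $[0,\tau]$ for a real Brownian motion $w$ on $[0,1]$.

\subsubsection{Comparison with a Bessel process}

Put $t_0=C_1(p+d)\eta/\nu$ and $a(t)=2(t+t_0)$. If $C_1$ is large enough, then \eqref{drift}, \eqref{vol} and It\^o's formula show that
\begin{equation}\label{root}
d\sqrt{L_t}=\sigma_t\,dw_t+\frac{dK_t-\sigma_t^2\,dt}{2\sqrt{L_t}}\leq\sigma_t\,dw_t+\frac{(\nu-1)a(t)}{2\sqrt{L_t}}\,dt
\end{equation}
on every compact subinterval of $[0,\tau]$ on which $L>0$. This holds simultaneously for all such intervals: apply It\^o's formula to smooth functions that agree with the square root on $[1/k,\infty)$, for $k=1,2,\dots$.

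Let $R$ be the nonnegative strong solution of
\[
dR_t=\sqrt{a(t)}\,dw_t+\frac{(\nu-1)a(t)}{2R_t}\,dt,\qquad R_0=0.
\]
It is a Bessel process of dimension $\nu\geq2$ run with the clock $\int_0^ta(s)\,ds$ \citep[Chapter XI]{ry}. In particular $R_1^2\sim(1+2t_0)\chi^2_\nu$. Define
\[
J_t=\int_0^{t\wedge\tau}\big(\sigma_s-\sqrt{a(s)}\big)\,dw_s.
\]
Suppose that $\tau=1$ and $\sqrt{L_1}>R_1$. Since $L_0=R_0=0$, there is a last time $t_*$ at which $\sqrt{L}=R$. On $(t_*,1]$ we have $\sqrt L>R$, so the drift in \eqref{root} is at most that of $R$. Integrating over $[t,1]$ and letting $t\downarrow t_*$ gives $\sqrt{L_1}-R_1\leq J_1-J_{t_*}$. Therefore
\begin{equation}\label{couple}
\sqrt{L_1}\leq R_1+2\sup_{t\leq1}|J_t|\quad\text{on the event }\{\tau=1\}.
\end{equation}

By \eqref{vol} and the definition of $\varepsilon$, we have $|\sigma_t^2-a(t)|\leq\zeta:=C_2\varepsilon\sqrt x$ for some $C_2\geq1$, and $\varepsilon\leq\zeta\leq1$. Since $a(t)\geq t$, the total quadratic variation of $J$ is at most
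\[
\int_0^1\min(\zeta,\zeta^2/t)\,dt=\zeta^2\log(e/\zeta)\leq\zeta^2x.
\]
The exponential inequality for continuous martingales gives
\[
P\Big(\sup_{t\leq1}|J_t|>\sqrt2\,\zeta x\Big)\leq2e^{-x}.
\]
Together with \eqref{stop} and \eqref{couple}, this yields
\[
P(L_1>z)\leq P\big(\sqrt{1+2t_0}\,\chi_\nu>\sqrt z-C\varepsilon x^{3/2}\big)+4e^{-x}.
\]
By Stirling's formula, the density of $\chi_\nu$ is at most $C$ and that of $\log\chi_\nu$ is at most $C\sqrt\nu$. Removing the shift therefore costs at most $C\varepsilon x^{3/2}$, and removing the factor $\sqrt{1+2t_0}$ costs at most $Ct_0\sqrt\nu\leq C\varepsilon\sqrt x$. Since $e^{-x}\leq\varepsilon$ and $L_1$ has the law of $\Lambda_n(\cM)$, the proof is complete. \qed

\section{The effective dimension of a latent tree}\label{sec:dim}

In this section we prove Lemma~\ref{lem:tree}. Fix $\Theta=GG^T\in\cM_T$. We split $\bR^p$ into one direction for the root and $p-1$ contrast directions. The root will contribute $1$ to the first sum in \eqref{effdim}, and each contrast will contribute $2$.

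\subsection{A nondegenerate representation}

We now allow trees in which the $p$ observed vertices are arbitrary distinct vertices and the degrees are unrestricted; formula \eqref{model} still defines a model. Contracting an edge with at least one hidden endpoint gives the submodel with $\rho_e=1$. A lower bound on the effective dimension of a submodel at $\Theta$ holds for the larger model as well. We may therefore replace $T$ by a tree with as few vertices as possible among its contractions whose model contains $\Theta$.

Root this tree at the observed vertex $1$. Write $w\succ u$ if $w$ is a strict descendant of $u$, and $w\succeq u$ if $w\succ u$ or $w=u$. Let $O_u$ be the set of observed vertices $w\succeq u$, and let $\rho_v$ be the correlation on the edge from $v$ to its parent. With independent standard normal variables $\xi_v$, define
\begin{equation}\label{sem}
Y_1=\xi_1,\qquad Y_v=\rho_vY_u+\sqrt{1-\rho_v^2}\,\xi_v\quad\text{for each child $v$ of $u$},
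\end{equation}
and $X_i=\sqrt{\theta_{ii}}\,Y_i$ for $i\in[p]$. Then $\cov(\bX)=\Theta$. Minimality has two consequences.
\begin{enumerate}
\item[(i)] \emph{We have $|\rho_v|<1$ for all $v\neq1$.} If an edge had correlation $\pm1$, one of its endpoints would be hidden, because $\Theta$ is nonsingular. After changing the sign of that hidden variable if necessary, we could contract the edge.
\item[(ii)] \emph{Every $Y_u$ is correlated with some $X_i$, $i\in O_u$.} Otherwise $u$ is hidden, and every path between observed vertices that uses the edge above $u$ has a zero factor below $u$. We could then set $\rho_u=1$ without changing $\Theta$, and contract that edge.
\end{enumerate}

\subsection{Contrasts}

Put $\tilde\bX=G^{-1}\bX$, and identify $y\in\bR^p$ with the random variable $y^T\tilde\bX$. Inner products then become covariances. Define
\[
b_v=\cov(\tilde\bX,\xi_v),\qquad c_v=\cov(\tilde\bX,Y_v).
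\]
Then $\tilde\bX=\sum_vb_v\xi_v$, so
\begin{equation}\label{frame}
\sum_vb_vb_v^T=I.
\end{equation}
The vector $b_1=c_1$ has length one. For $v\neq1$ and $i\in O_v$ we have $\cov(X_i,\xi_v)=\sqrt{1-\rho_v^2}\,\cov(X_i,Y_v)$. By (i) and (ii), all $b_v$ and $c_v$ are nonzero.

Let $\cC_u$ be the space of linear combinations of $(X_i)_{i\in O_u}$ that are uncorrelated with $Y_u$. By (ii) it has dimension $|O_u|-1$. By \eqref{sem}, its members involve only the $\xi_w$ with $w\succ u$. Hence
\begin{equation}\label{orth}
b_w\perp\cC_u\quad\text{and}\quad c_w\perp\cC_u\qquad\text{unless }w\succ u.
\end{equation}
For the same reason the spaces $\cC_v$, for $v$ in the set $\mathrm{ch}(u)$ of children of $u$, are mutually orthogonal subspaces of $\cC_u$. Let $\cQ_u$ be the orthogonal complement of their sum in $\cC_u$. Then $\cC_1$ is the orthogonal sum of all the $\cQ_u$, and so
\begin{equation}\label{count}
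\sum_u\dim\cQ_u=p-1.
\end{equation}

For every vertex $v$ there is a scalar multiple $g_v$ of $b_v$ such that
\begin{equation}\label{gv}
\sum_{w\succeq v}b_wb_w^T=P_{\cC_v}+g_vg_v^T.
\end{equation}
To see this, note that by \eqref{frame} and \eqref{orth} the left side acts as the identity on $\cC_v$. It annihilates each $X_i$ with $i\notin O_v$, and these variables are orthogonal to $\cC_v$. Subtracting $P_{\cC_v}$ thus leaves a positive semidefinite matrix that vanishes on the hyperplane spanned by $\cC_v$ and these $X_i$. The normal to this hyperplane is $b_v$, which proves \eqref{gv}.

Summing \eqref{gv} over the children of $u$ gives
\[
\sum_{v\in\mathrm{ch}(u)}g_vg_v^T=\sum_{w\succ u}b_wb_w^T-\sum_{v\in\mathrm{ch}(u)}P_{\cC_v}.
\]
By \eqref{frame} and \eqref{orth}, this positive semidefinite matrix has operator norm at most one and acts as the identity on $\cQ_u$. Consequently,
\begin{equation}\label{children}
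\Big\|\sum_{v\in\mathrm{ch}(u)}g_vg_v^T\Big\|_\op\leq1,\qquad
\sum_{v\in\mathrm{ch}(u)}|P_{\cQ_u}g_v|^2=\dim\cQ_u,
\end{equation}
and $\cQ_u\subset\spn\{b_v:v\in\mathrm{ch}(u)\}$.

\subsection{Two kinds of curves}

Let $v\in\mathrm{ch}(u)$ and $W_v=\spn(c_u,c_v)=\spn(c_u,b_v)$. By (i), the covariance matrix $\Sigma$ of $(Y_u,Y_v)$ is nonsingular. Replace it by $\Sigma+F$, for a small symmetric $2\times2$ matrix $F$, and keep the conditional law of all other variables given $(Y_u,Y_v)$. The joint Gaussian density still factorizes over the edges of the tree, so the observed covariance matrix stays in the model. The covariance matrix of $\tilde\bX$ changes by $\Gamma F\Gamma^T$, where $\Gamma=[c_u\ c_v]\Sigma^{-1}$ has column space $W_v$. It follows that
\begin{equation}\label{curve1}
s\mapsto I+sB\ \text{ is a curve for every $B\in\bS$ with range in $W_v$.}
\end{equation}
In particular $b_wb_w^T$ and $c_wc_w^T$ belong to $\cT$ for all vertices $w$. By \eqref{gv}, so do all $P_{\cC_u}$, and therefore
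\begin{equation}\label{tangent}
P_{\cQ_u}\in\cT\quad\text{and}\quad c_uc_u^T\in\cT\qquad\text{for all }u.
\end{equation}

Next let $q\in\cQ_u$, and write $q=\sum_{v\in\mathrm{ch}(u)}\mu_vb_v$. In \eqref{sem}, replace $\xi_v$ by $\xi_v+s\mu_vY_u$ for each child $v$ of $u$. This changes only the regression coefficients of the children on $Y_u$, so we remain in the model. It turns $\tilde\bX$ into $\tilde\bX+sqY_u$. Thus
\begin{equation}\label{curve2}
s\mapsto I+s(qc_u^T+c_uq^T)+s^2qq^T\ \text{ is a curve for every }q\in\cQ_u.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:tree}}

Write $\hat y=y/|y|$ for a nonzero vector $y$. We list pairs $(E,\gamma)$ in groups. For each group we compute its contribution to the first sum in \eqref{effdim}, and check that its contribution to the second sum lies in $\cT$.

\emph{The root.} Take $E=B=c_1c_1^T$ and $\gamma(s)=I+sB$. This contributes $1$ to the first sum and $2c_1c_1^T\in\cT$ to the second.

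\emph{The first group at $u$.} For each $q$ in an orthonormal basis of $\cQ_u$, take
\[
E=B=\frac{q\hat c_u^T+\hat c_uq^T}{\sqrt2},\qquad\gamma(s)=I+sB+\frac{s^2}{2|c_u|^2}\,qq^T.
\]
These are curves by \eqref{curve2}. Since $c_u\perp\cQ_u$, the matrices $E$ are orthonormal, and the group contributes $\dim\cQ_u$ to the first sum. Its contribution to the second sum is
\[
(1-|c_u|^{-2})P_{\cQ_u}+(\dim\cQ_u)\,\hat c_u\hat c_u^T,
\]
which lies in $\cT$ by \eqref{tangent}. The factor $|c_u|^{-2}$ is unbounded near singularities, but it multiplies a tangent vector and so has no effect.

\emph{The second group at $u$.} For each child $v$ with $q_v:=P_{\cQ_u}g_v\neq0$, let $f_v=g_v-(\hat c_u^Tg_v)\hat c_u$. Then $f_v\in W_v$, $f_v\perp c_u$ and $P_{\cQ_u}f_v=q_v$. Take
\[
E_v=\tfrac12\big(f_v\hat q_v^T+\hat q_vf_v^T\big),\qquad B_v=|q_v|\,\hat f_v\hat f_v^T,\qquad\gamma_v(s)=I+sB_v.
\]
These are curves by \eqref{curve1}, and $2B_v^2$ is a multiple of $B_v\in\cT$. We have
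\[
\langle E_v,B_v\rangle=|q_v|\,\hat q_v^Tf_v=|q_v|^2=\|B_v\|^2.
\]
By \eqref{children}, this group also contributes $\dim\cQ_u$ to the first sum. The $f_v$ are the images of the $g_v$ under one orthogonal projection, so $\|\sum_vf_vf_v^T\|_\op\leq1$. Hence, for $F\in\bS$,
\[
\sum_v\langle E_v,F\rangle^2=\sum_v(\hat q_v^TFf_v)^2\leq\sum_v|Ff_v|^2\leq\|F\|^2,
\]
and the group is a Bessel family.

By \eqref{count}, the first sum in \eqref{effdim} equals $1+2(p-1)=2p-1$. It remains to show that the union of the groups is a Bessel family. Each group is one, so it suffices to prove that different groups are orthogonal.

Every matrix $E$ in a group at $u$ is a multiple of $qy^T+yq^T$, with $q\in\cQ_u$ and $y$ in the span of $c_u$ and the $b_v$, $v\in\mathrm{ch}(u)$. It is orthogonal to $c_1c_1^T$ because $q\perp c_1$. The inner product of two such matrices is a multiple of
\[
(q^Tq')(y^Ty')+(q^Ty')(y^Tq').
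\]
For the two groups at one vertex, $y=\hat c_u$ is orthogonal to both $y'=f_v$ and $q'$. For groups at distinct vertices $u$ and $u'$, we have $q\perp q'$. By symmetry we may assume that $u$ is not a descendant of $u'$. Then neither $u$ nor any child of $u$ is a strict descendant of $u'$, so $y\perp q'$ by \eqref{orth}. The inner product vanishes in both cases. \qed

\section{Discussion}\label{sec:disc}

Theorems~\ref{thm:exact} and~\ref{thm:main} separate two sources of irregularity in a binary latent tree. The singularities of its tetrad variety require no additional degrees of freedom. Its inequalities require, in the worst case, exactly one per hidden vertex. The following issues remain open.

\subsection{Removing the error term}

We have not determined the exact size at a fixed $n$. Lemma~\ref{lem:lower} suggests that $\Lambda_n^*$ may be least favorable for every $n\geq p$. The induction in Theorem~\ref{thm:exact} does not prove this, because the true regression of a removed contrast may violate the inequalities once the remaining variables have been fitted. The range $p^2/n\to0$ in Theorem~\ref{thm:main} is optimal, but we do not claim that the rate in \eqref{main} is.

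\subsection{Conservativeness and computation}

Our bounds control the size from above, and the tests can be conservative at individual null points. In particular, the test of Theorem~\ref{thm:main} is conservative at every fixed point with $0<|\rho_e|<1$ for all $e$. Both tests require $n\geq p$ and the global maximum of the likelihood. Incomplete U-statistics need neither, and so remain useful when these conditions fail.

\subsection{Vector-valued hidden variables}

Theorem~\ref{thm:exact} covers the edge rank constraints for hidden variables of any dimension. To cover the full models with their inequalities, Theorem~\ref{thm:comp} would only need a lower bound on their effective dimension. The contraction argument of Section~\ref{sec:dim} does not carry over directly, since the noise on an edge can then be singular without being zero.

\appendix

\section{Beta and chi-square variables}

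\begin{lemma}\label{lem:beta}
For $a>1/2$ and $b\geq1/2$,
\[
\frac{\chi^2_{2b}}{2a+b}\ \st\ -\log\Be(a,b)\ \st\ \frac{\chi^2_{2b}}{2a-1}.
\]
\end{lemma}

\begin{proof}
The densities of $-\log\Be(a,b)$ and $\chi^2_{2b}/(2\lambda)$ are proportional to $e^{-ay}(1-e^{-y})^{b-1}$ and $y^{b-1}e^{-\lambda y}$. The logarithm of their ratio has derivative
\[
\lambda-a+(b-1)\Big(\frac1{e^y-1}-\frac1y\Big),
\]
and the last bracket lies in $(-1/2,0)$. The derivative is positive for $\lambda=a+b/2$ and negative for $\lambda=a-1/2$. A monotone likelihood ratio implies the stochastic order.
\end{proof}

\section{Additional proof for Section~\ref{sec:main}}\label{app:ito}

We show that the process \eqref{ito} is nonincreasing. The distributional Hessian of the concave function $\psi$ is a negative semidefinite matrix of measures, and the density of its absolutely continuous part is the Alexandrov Hessian \citep[Sections 6.3--6.4]{eg}. The first inequality in \eqref{local} therefore holds in the sense of distributions on $\{\|S-I\|<2\eta\}$. Let $\psi_\delta$ be the convolution of $\psi$ with a smooth probability density supported in the ball of radius $\delta<\eta$. On a neighborhood of $\{\|S-I\|\leq\eta\}$, the function $\psi_\delta$ is smooth and concave, and $\Delta\psi_\delta\leq-d(1-C\eta)$.

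For $t\leq\tau$, \eqref{qv} shows that the instantaneous covariance operator of $M$ on $\bS$ is at least $4n^{-1}\max(t-\eta,0)$ times the identity. Since $\nabla^2\psi_\delta$ is negative semidefinite, the drift of $n\psi_\delta(M_t)$ is at most
\[
2\max(t-\eta,0)\,\Delta\psi_\delta(M_t)\leq-2d(t-C\eta).
\]
Thus \eqref{ito} is nonincreasing with $\psi_\delta$ in place of $\psi$. As $\delta\downarrow0$, we have $\psi_\delta\to\psi$ uniformly on the ball, and $\nabla\psi_\delta\to\nabla\psi$ boundedly and almost everywhere. Since $n\geq p$, the matrix $M_t$ has a Lebesgue density for each $t>0$. By the It\^o isometry and dominated convergence, the stochastic integrals stopped at $\tau$ converge in $L^2$. Monotonicity passes to the limit at rational times, and then at all times by continuity. The existence of these densities also justifies the use of the almost everywhere identity in \eqref{local} to obtain \eqref{vol}. \qed

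\end{document}
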